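\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cn}[1]{/\!/#1/\!/}
\newcommand{\ca}[1]{/\!/#1/\!/_{2}}
\newcommand{\cB}{\overline{B}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[An area version of Hadamard's condition]{An area version of Hadamard's integral condition and the Markus--Yamabe problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $f$ be a locally Lipschitz mapping of $\R^n$ whose Clarke generalized differential has maximal rank. We prove that $f$ is injective if the mappings $(f(x)-sx)/(1+s)$, $s\ge 0$, satisfy uniformly an integral condition of Hadamard type in which lengths are replaced by two-dimensional areas. It follows that, for $n\ge3$, a Hurwitz mapping is injective if its differential is $O(|x|^{1/(n-2)})$. It also follows that the Markus--Yamabe conjecture is true in every dimension for $C^1$ vector fields whose flow does not increase two-dimensional area, with no assumption at infinity. For $n=2$ this is a short new proof of the theorem of Fessler, Glutsyuk and Guti\'errez.
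\end{abstract}

\maketitle

\section{Introduction}

A local diffeomorphism $f:\R^n\to\R^n$ can fail to be injective, and it is an old problem to rule this out using only its differential. The basic result is due to Hadamard \cite{Ha}. If $\cn{A}$ denotes the smallest factor by which the matrix $A$ multiplies lengths, then $f$ is a global diffeomorphism whenever
$$
\int_0^\infty \inf_{|x|\le t}\cn{df(x)}\,dt=\infty .
$$
This criterion was carried over to Banach spaces by Plastock \cite{Pl}. For locally Lipschitz mappings, with the Clarke generalized differential in place of $df$, it was proved by Pourciau \cite{Po} in $\R^n$ and by Jaramillo, Madiedo and S\'anchez-Gonz\'alez \cite{JMS} on Finsler manifolds. See \cite{JLM} for later developments.

A second line of work asks what can be deduced from eigenvalues. A mapping is called \emph{Hurwitz} if all eigenvalues of its differential have negative real part at every point. Markus and Yamabe \cite{MY} conjectured that a zero of a $C^1$ Hurwitz vector field is globally asymptotically stable. The weak form of the conjecture asserts that such a field is injective. In the plane, Olech \cite{Ol} showed that the two forms are equivalent, and they were proved some thirty years later by Fessler \cite{Fe}, Glutsyuk \cite{Gl} and Guti\'errez \cite{Gu}; see \cite{FGR1} for a stronger planar theorem. These proofs depend on the topology of curves and foliations in the plane. For $n\ge 3$ the stability conjecture is false \cite{CEGHM}. Following Alp\"oge's counterexample to the Jacobian conjecture (see \cite{Gao}), the weak form is also known to fail in high dimensions (see \cite[Section 6]{WY}).

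So some additional hypothesis is needed, and two kinds are relevant here. The first is a bound on the differential. The shifted mappings $f(x)-sx$ have been used to derive injectivity from spectral conditions in \cite{SX,FGR2}, and it is shown in this way in \cite{JMS} that every Lipschitz Hurwitz mapping is injective. That argument applies Hadamard's criterion to the shifts, and it tolerates a growth of order $|x|^{1/(n-1)}$ of the differential. Thus it does not reach the planar theorem, where no growth is assumed. The second hypothesis is that the flow does not increase two-dimensional area, which is automatic for planar Hurwitz fields. Under it, Hartman and Olech \cite{HO} proved that an asymptotically stable zero attracts all of $\R^n$, provided that there are no other zeros and that $\int_0^\infty\min_{|x|=t}|f(x)|\,dt=\infty$. The criteria of Smith \cite{Sm} and of Li and Muldowney \cite{LM} use boundedness of the orbits instead. For $n=2$, removing these global assumptions was exactly the Markus--Yamabe problem.

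The aim of this paper is to show that, for injectivity, lengths can be replaced by \emph{areas} in Hadamard's condition, if the condition is imposed on all the shifts together. Let $\ca{A}$ be the smallest factor by which $A$ multiplies two-dimensional areas. We prove in Theorem \ref{main} that a locally Lipschitz mapping $f$, whose generalized differential $\partial f$ has maximal rank, is injective if
$$
\int_0^\infty \inf\left\{\frac{\ca{A-sI}}{(1+s)^2}\ :\ s\ge0,\ A\in\partial f(x),\ |x|\le t\right\}dt=\infty .
$$
The idea is to let the shift depend on the point. The form $df-s(x)\,dx$ is not the differential of any mapping, but its failure to be closed is measured by areas alone, and it defines a complete Finsler structure on a ball if $s$ blows up suitably at the boundary. Hadamard's lifting argument turns out to survive a small failure of closedness.

This gives two extensions of the planar theorem to all dimensions. First, a locally Lipschitz Hurwitz mapping is injective if $\int_0^\infty(1+L(t))^{2-n}dt=\infty$, where $L(t)$ is the supremum of the norm of $\partial f$ on the ball of radius $t$ (Corollary \ref{weakMY}). This is no restriction when $n=2$, and when $n=3$ it holds for every mapping with Lipschitz differential. Second, the Markus--Yamabe conjecture is true for every $C^1$ vector field on $\R^n$ whose flow does not increase two-dimensional area (Corollary \ref{MYcor}). That is, for Hurwitz fields both global assumptions of Hartman and Olech can be dropped.

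The contents are the following. Section 2 introduces the area co-norm, bounds it in terms of eigenvalues, and records a smoothing lemma. In Section 3 we prove the lifting estimate for Finsler structures given by a coframe. Section 4 contains the integral criterion and its spectral consequences, and Section 5 applies them to global stability.

\section{The area co-norm and the generalized differential}

Throughout, $n\ge 2$. We write $|\cdot|$ for the euclidean norm on $\R^n$ and on its exterior powers, and $\|\cdot\|$ for the corresponding operator norms. The operator induced by a matrix $A$ on the $k$-th exterior power is denoted by $\Lambda^kA$. Its norm is the product of the $k$ largest singular values of $A$, and $\|\Lambda^0A\|=1$. The co-norm of $A$ is $\cn{A}=\inf_{|v|=1}|Av|$.

\begin{defn}
The \textbf{area co-norm} of a real $n\times n$ matrix $A$ is
$$
\ca{A}=\inf\{|Av\wedge Aw| : v,w\in\R^n,\ |v\wedge w|=1\}.
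$$
\end{defn}

This is the product of the two smallest singular values of $A$. It is continuous, homogeneous of degree two, and positive exactly when $A$ is invertible. In that case
\begin{equation}\label{quot}
\ca{A}=\frac{|\det A|}{\|\Lambda^{n-2}A\|}.
\end{equation}
In the plane it is just $|\det A|$. The next two results give a lower bound in general.

\begin{lem}\label{nilp}
Let $1\le k<j$ and $K\ge1$. There is a constant $C=C(j,k,K)$ such that every complex $j\times j$ matrix $T$ with $\|\Lambda^ke^{hT}\|\le K$ for all $h\ge0$ satisfies $\|T\|\le C\varrho(T)$, where $\varrho(T)$ is the spectral radius.
\end{lem}

\begin{proof}
The set of matrices satisfying the hypothesis is a closed cone. If the conclusion failed, then by compactness this cone would contain a nilpotent matrix $N$ of norm one. The function $h\mapsto\Lambda^ke^{hN}$ is a polynomial which is bounded on $[0,\infty)$, so it is constantly the identity. Hence $e^{hN}$ preserves every $k$-dimensional subspace. Since $k<j$, every line is an intersection of such subspaces, and so $e^{hN}$ is a scalar matrix for every $h$. Then $N$ is scalar and nilpotent, that is, $N=0$, a contradiction.
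\end{proof}

\begin{prop}\label{linalg}
Let $2\le k\le n$ and $K\ge1$. There is a constant $c=c(n,K)>0$ with the following property. Let $B$ be a real $n\times n$ matrix whose eigenvalues have modulus at least $d>0$. If $k<n$, assume also that $\|\Lambda^ke^{hB}\|\le K$ for all $h\ge0$. Then
$$
\ca{B}\ge \frac{c\,d^{\,k}}{\|B\|^{k-2}}.
$$
\end{prop}

\begin{proof}
Choose an orthonormal basis of $\C^n$ in which $B$ is upper triangular, with diagonal entries ordered so that $|\lambda_1|\le\dots\le|\lambda_n|$. This does not affect singular values. Let $B_j$ be the leading $j\times j$ block, which is the restriction of $B$ to an invariant subspace. The numbers $\|B_j\|$ are nondecreasing, and the $j$-th column of $B$ has norm at most $\|B_j\|$. By Hadamard's determinant inequality, each minor of $B$ of order $n-2$ has modulus at most $\prod_{j=3}^n\|B_j\|$.

For $j\le k$ we use $\|B_j\|\le\|B\|$. For $j>k$, the operator $\Lambda^ke^{hB_j}$ is a restriction of $\Lambda^ke^{hB}$, so Lemma \ref{nilp} gives $\|B_j\|\le C|\lambda_j|$. Therefore
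$$
\|\Lambda^{n-2}B\|\le C'\,\|B\|^{k-2}\prod_{j>k}|\lambda_j|,
$$
where $C'$ depends only on $n$ and $K$. Since $|\det B|\ge d^{\,k}\prod_{j>k}|\lambda_j|$, the result follows from \eqref{quot}.
\end{proof}

Now let $f:\R^n\to\R^n$ be locally Lipschitz. Its \emph{Clarke generalized differential} $\partial f(x)$ is the convex hull of all limits of sequences $df(x_i)$, where $x_i\to x$ and $f$ is differentiable at $x_i$. The sets $\partial f(x)$ are nonempty, compact and convex, and they depend upper semicontinuously on $x$ \cite[Proposition 2.6.2]{Clbook}. In particular, the graph of $\partial f$ over a compact set is compact. One says that $\partial f(x)$ has \emph{maximal rank} if all its elements are invertible, and then $f$ is a homeomorphism between neighborhoods of $x$ and $f(x)$ \cite{Cl}. We call $f$ \emph{Hurwitz} if, for every $x$, all eigenvalues of all matrices in $\partial f(x)$ have negative real part. We also set
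$$
L(t)=\sup\{\|A\| : A\in\partial f(x),\ |x|\le t\}.
$$

By the \emph{mollifications} of $f$ we mean $f_j=f*\phi_j$, where $\phi_j\ge0$ is smooth, has integral one and is supported in $B(0,1/j)$. They converge to $f$ uniformly on compact sets, and their differentials are uniformly bounded on compact sets.

\begin{lem}\label{smooth}
Let $f:\R^n\to\R^n$ be locally Lipschitz, with $f(p)=f(q)$ for some $p\ne q$. Let $Q\subset\R^n$ be compact, and let $\mathcal O$ be an open subset of $\R^n\times\R^{n\times n}$ containing the graph of $\partial f$ over $Q$. Then there is a smooth $g:\R^n\to\R^n$ such that $g(p)=g(q)$ and $(x,dg(x))\in\mathcal O$ for all $x\in Q$.
\end{lem}

\begin{proof}
Define
$$
g_j(x)=f_j(x)-\frac{\langle x-p,q-p\rangle}{|q-p|^2}\,\bigl(f_j(q)-f_j(p)\bigr).
$$
Then $g_j(p)=g_j(q)$, and $dg_j-df_j$ is a constant matrix tending to zero. If no $g_j$ had the required property then, along a subsequence, we would have $x_j\to x\in Q$ and $df_j(x_j)\to A$ with $(x,A)\notin\mathcal O$. Given $\varepsilon>0$, upper semicontinuity shows that $df$ takes values in the closed $\varepsilon$-neighborhood of $\partial f(x)$ almost everywhere near $x$. This neighborhood is convex, so it contains the average $df_j(x_j)$ for large $j$. Thus $A\in\partial f(x)$, a contradiction.
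\end{proof}

\section{Coframes and their Finsler structures}

\begin{defn}
A \textbf{coframe} on a connected smooth $n$-manifold $M$ is a smooth $\R^n$-valued $1$-form $\theta$ such that $\theta_x:T_xM\to\R^n$ is invertible for every $x$. It induces the Finsler structure $\|v\|_x=|\theta_x(v)|$, which is in fact Riemannian. We denote its distance by $d_\theta$, and we say that $\theta$ is \textbf{complete} if $d_\theta$ is. We say that $\theta$ has \textbf{torsion at most} $\kappa$ if
$$
|d\theta_x(v,w)|\le\kappa\,\|v\|_x\|w\|_x\qquad\text{for all } x\in M,\ v,w\in T_xM.
$$
\end{defn}

If $\theta=df$ for a local diffeomorphism $f$, the torsion vanishes, and $\int_\gamma\theta=0$ means that the endpoints of the path $\gamma$ have the same image. Hadamard's condition makes $df$ complete, and the endpoints must then coincide. The following proposition is a quantitative form of this last step. Estimates of the same kind are familiar in the theory of almost flat manifolds (compare \cite{BK}).

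\begin{prop}\label{lift}
Let $\theta$ be a complete coframe on $M$ with torsion at most $\kappa$. Let $\gamma:[0,1]\to M$ be a smooth path of length at most $\ell$ such that $\int_\gamma\theta=0$. Then
$$
d_\theta(\gamma(0),\gamma(1))\le\ell\,(e^{\kappa\ell}-1).
$$
\end{prop}

\begin{proof}
Put $\xi(u)=\theta(\gamma'(u))$, so that $\int_0^1\xi=0$ and $\int_0^1|\xi|\le\ell$. For $\lambda\in[0,1]$, let $u\mapsto x(u,\lambda)$ be the solution of
$$
\partial_ux=\lambda\,\theta_x^{-1}(\xi(u)),\qquad x(0,\lambda)=\gamma(0).
$$
It has length at most $\ell$, so by completeness it exists on all of $[0,1]$. The mapping $x$ is smooth, and by uniqueness $x(u,0)=\gamma(0)$ and $x(u,1)=\gamma(u)$.

Let $J=\theta(\partial_\lambda x)$. Since $\theta(\partial_ux)=\lambda\xi$, we have
$$
\partial_uJ=\xi+d\theta(\partial_ux,\partial_\lambda x),\qquad J(0,\lambda)=0,
$$
and the torsion term has norm at most $\kappa|\xi||J|$. Thus $|J(u,\lambda)|\le\ell+\kappa\int_0^u|\xi||J|$, and Gronwall's inequality gives $|J(u,\lambda)|\le\ell\exp(\kappa\int_0^u|\xi|)$. Integrating the equation again and using $\int_0^1\xi=0$, we get
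$$
|J(1,\lambda)|\le\kappa\int_0^1|\xi||J|\,du\le\ell\,(e^{\kappa\ell}-1).
$$
The left-hand side is the speed of the path $\lambda\mapsto x(1,\lambda)$, which joins $\gamma(0)$ to $\gamma(1)$.
\end{proof}

\section{Integral conditions and global injectivity}

We can now prove the main result. Apart from maximal rank, it involves $f$ only outside a ball.

\begin{thm}\label{main}
Let $f:\R^n\to\R^n$ be locally Lipschitz, with $\partial f(x)$ of maximal rank at every point. Suppose that for some $r\ge0$ we have $\int_r^\infty m(t)\,dt=\infty$, where
$$
m(t)=\inf\left\{\frac{\ca{A-sI}}{(1+s)^2}\ :\ s\ge0,\ A\in\partial f(x),\ r\le|x|\le t\right\}.
$$
Then $f$ is injective.
\end{thm}

\begin{proof}
Letting $s\to\infty$ we see that $m\le1$. Since $m$ is nonincreasing and its integral diverges, it is everywhere positive.

Suppose that $f(p)=f(q)$ with $\delta=|p-q|>0$. Fix $R_0>\max\{r,|p|+\delta\}$. By compactness there are $a,b>0$ such that $a<\cn{A}$ and $\|A\|<b$ whenever $A\in\partial f(x)$ and $|x|\le R_0$. Choose $\kappa>0$ so small that
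\begin{equation}\label{kappa}
b\,(e^{\kappa b\delta}-1)<a.
\end{equation}

We first define the shift. Convolve the function equal to $\frac\kappa2m(t+1)$ for $t\ge R_0+1$, and to zero otherwise, with a mollifier supported in $(-1,1)$. The result is a smooth function $\beta\ge0$ which vanishes for $t\le R_0$, satisfies $\beta\le\frac\kappa2m$ for $t\ge R_0$, and has infinite integral. Let $R>R_0$ be the smallest number with $\int_0^R\beta=1$, and put
$$
\tau(x)=1-\int_0^{|x|}\beta(t)\,dt,\qquad P(x,A)=\tau(x)A-(1-\tau(x))I .
$$
On the open ball $M=B(0,R)$, the function $s=1/\tau-1$ is smooth and nonnegative, and $P(x,A)=(A-s(x)I)/(1+s(x))$.

Let $\mathcal O$ be the open set of pairs $(x,A)$ which satisfy both of the following conditions:
\begin{itemize}
\item[(i)] $\beta(|x|)<\kappa\,\ca{P(x,A)}$;
\item[(ii)] either $|x|>R_0$, or $a<\cn{A}$ and $\|A\|<b$.
\end{itemize}
This set contains the graph of $\partial f$ over $\cB(0,R)$. Indeed, (ii) holds by the choice of $a$ and $b$. For $|x|\le R_0$, condition (i) only says that $A$ is invertible. For $R_0<|x|\le R$ it holds because $\ca{P(x,A)}\ge m(|x|)>0$, where at $|x|=R$ we use $P=-I$ and $m\le1$. By Lemma \ref{smooth} there is a smooth mapping $g$ with $g(p)=g(q)$ and $(x,dg(x))\in\mathcal O$ for $|x|\le R$. By (i), the matrix $P_x=P(x,dg(x))$ is invertible for $|x|\le R$. Hence
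$$
\theta=dg-s(x)\,dx,\qquad\text{that is,}\qquad \theta_x(v)=\frac{P_xv}{\tau(x)},
$$
is a coframe on $M$.

Let us check that $\theta$ is complete. The co-norm of $P_x$ is bounded away from zero on $\cB(0,R)$, and $\tau(x)\le\frac\kappa2(R-|x|)$. So $\|v\|_x\ge c_0|v|/(R-|x|)$ for some $c_0>0$. It follows that $\log(R-|x|)$ is Lipschitz for $d_\theta$, and therefore $d_\theta$-bounded sets are relatively compact in $M$.

Next we estimate the torsion. Since $dg$ is closed,
$$
d\theta(v,w)=ds(w)\,v-ds(v)\,w .
$$
This expression depends only on $v\wedge w$, and its norm is at most $|\nabla s|$ when $v,w$ are orthonormal. Using $|\nabla s|=\beta/\tau^2$ and (i), we obtain
$$
|d\theta(v,w)|\le\frac{\beta}{\tau^2}\,|v\wedge w|\le\frac{\kappa}{\tau^2}\,|P_xv\wedge P_xw|\le\kappa\,\|v\|_x\|w\|_x .
$$

Finally, $\theta=dg$ on $\cB(0,R_0)$, which contains $\cB(p,\delta)$. The segment $\gamma$ from $p$ to $q$ thus satisfies $\int_\gamma\theta=g(q)-g(p)=0$, and by (ii) its length is at most $b\delta$. On the other hand, every path from $p$ to $q$ begins with an arc in $\cB(p,\delta)$ of euclidean length at least $\delta$, so $d_\theta(p,q)\ge a\delta$. Proposition \ref{lift} gives $a\delta\le b\delta\,(e^{\kappa b\delta}-1)$, which contradicts \eqref{kappa}.
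\end{proof}

We turn to spectral conditions. For $0<\alpha\le\pi/2$, let
$$
S_\alpha=\{z\in\C\setminus\{0\} : |\arg z|<\alpha\}.
$$
In the next theorem, control of $k$-dimensional volume reduces the growth condition to the one needed in dimension $k$. As in \cite{FGR2,JMS}, the last step of the proof passes from the shifted mappings to $f$.

\begin{thm}\label{spectral}
Let $2\le k\le n$, and let $f:\R^n\to\R^n$ be locally Lipschitz, with $\partial f(x)$ of maximal rank at every point. Suppose that there are $r\ge0$, $K\ge1$ and $\alpha\in(0,\pi/2]$ such that, whenever $|x|\ge r$ and $A\in\partial f(x)$,
\begin{itemize}
\item[(a)] $A$ has no eigenvalue in $S_\alpha$, and
\item[(b)] if $k<n$, then $\|\Lambda^ke^{hA}\|\le K$ for all $h\ge0$.
\end{itemize}
Suppose also that
$$
\int_0^\infty\frac{dt}{(1+L(t))^{k-2}}=\infty,
$$
which is always the case when $k=2$. Then $f$ is injective.
\end{thm}

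\begin{proof}
Let $F_\varepsilon(x)=f(x)-\varepsilon x$, so that $\partial F_\varepsilon(x)=\partial f(x)-\varepsilon I$. For small $\varepsilon\in(0,1)$ this has maximal rank everywhere, by compactness on $\cB(0,r)$ and by (a) outside.

Let $r\le|x|\le t$, $A\in\partial f(x)$ and $s\ge0$. Put $\sigma=\varepsilon+s$ and $B=A-\sigma I$. By (a), the eigenvalues of $B$ have modulus at least $\sigma\sin\alpha$. Moreover $\Lambda^ke^{hB}=e^{-k\sigma h}\Lambda^ke^{hA}$, so Proposition \ref{linalg} applies and gives
$$
\ca{B}\ge c\,(\sin\alpha)^k\sigma^2\left(\frac{\sigma}{\sigma+L(t)}\right)^{k-2}\ge c\,(\varepsilon\sin\alpha)^k\,\frac{(1+s)^2}{(1+L(t))^{k-2}} .
$$
By Theorem \ref{main}, $F_\varepsilon$ is injective.

Suppose now that $f(p)=f(q)=y$ with $p\ne q$. Take disjoint closed balls centered at $p$ and $q$, on each of which $f$ is injective. The Brouwer degree of $f$ at $y$ is $\pm1$ on each ball. So for small $\varepsilon$ the mapping $F_\varepsilon$ takes the value $y$ in both, which is impossible.
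\end{proof}

Taking $k=n$ and $\alpha=\pi/2$ we obtain:

\begin{cor}\label{weakMY}
Let $f:\R^n\to\R^n$ be a locally Lipschitz Hurwitz mapping such that
$$
\int_0^\infty\frac{dt}{(1+L(t))^{n-2}}=\infty .
$$
Then $f$ is injective. In particular, this holds without any growth condition if $n=2$, and whenever $L(t)=O(t^{1/(n-2)})$ if $n\ge3$.
\end{cor}

\begin{rem}
Hadamard's criterion, applied to $F_\varepsilon$, gives this statement with the exponent $n-1$ in place of $n-2$. The conclusion cannot be improved to bijectivity, as is shown by $f(x)=-(\arctan x_1,\dots,\arctan x_n)$. We do not know whether the exponent $n-2$ is optimal for $n\ge3$.
\end{rem}

\section{Area-nonexpanding vector fields and global stability}

For a matrix $A$, let $A^{[2]}$ be the operator on $\Lambda^2\R^n$ given by $A^{[2]}(v\wedge w)=Av\wedge w+v\wedge Aw$. Any norm $|\cdot|_*$ on $\Lambda^2\R^n$ determines the \emph{logarithmic norm}
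$$
\mu(T)=\lim_{h\to0^+}\frac{\|I+hT\|_*-1}{h}.
$$
This is a convex function of $T$. If $T(t)$ is continuous and $\mu(T(t))\le0$, then $|\omega|_*$ is nonincreasing along the solutions of $\omega'=T(t)\omega$ (see \cite{Co}).

\begin{defn}
A locally Lipschitz vector field $f$ on $\R^n$ is \textbf{area-nonexpanding} if there is a norm on $\Lambda^2\R^n$ for which $\mu(A^{[2]})\le0$ for all $x\in\R^n$ and all $A\in\partial f(x)$.
\end{defn}

For the euclidean norm, this says that the sum of the two largest eigenvalues of $A+A^{\mathsf T}$ is nonpositive. That is the condition of \cite{HO}, and for a $C^1$ field it means exactly that the flow does not increase the area of any surface. General norms are used in \cite{LM}, and the uniformly strict version is known in control theory as $2$-contraction \cite{WKM}. For $n=2$ the condition is $\operatorname{tr}A\le0$.

By equivalence of norms there is a constant $K\ge1$, depending only on $|\cdot|_*$, such that
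\begin{equation}\label{frozen}
\|\Lambda^2e^{hA}\|\le K\qquad\text{whenever } \mu(A^{[2]})\le0,\ h\ge0 .
\end{equation}
With the same constant, the local flow $\varphi$ of any smooth field $g$ with $\mu(dg^{[2]})\le0$ satisfies
\begin{equation}\label{flow}
\|\Lambda^2d\varphi_t(x)\|\le K\qquad\text{whenever } t\ge0 \text{ and } \varphi_t(x)\text{ is defined}.
\end{equation}

The next lemma is the method of orthogonal trajectories of Olech \cite{Ol} and Hartman and Olech \cite{HO}. We include a proof because we need it for arbitrary norms, and with bounds that are stable under mollification.

\begin{lem}\label{shadow}
Let $g$ be a smooth vector field whose local flow satisfies \eqref{flow}. Let $0<|y-z|\le1$ and $T_0,\rho>0$, and suppose that $\varphi_{T_0}(y)$ is defined and lies at distance greater than $\rho$ from the segment $[y,z]$. Let $E$ be the closed $\rho$-neighborhood of $E_0=[y,z]\cup\varphi_{[0,T_0]}(y)$. Assume that $|g|\ge c>0$ and $\|dg\|\le D$ on $E$, that $|g|\le F$ on $[y,z]$, and that $KF|y-z|<c\rho$. Then there is a time $T$ with
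$$
0<T\le T_1:=(T_0+1/c)\exp(2DKF/c^2)
$$
such that $\varphi_{[0,T]}(z)\subset E$ and $|\varphi_T(z)-\varphi_{T_0}(y)|\le\rho$.
\end{lem}

\begin{proof}
Let $\gamma:[0,l]\to[y,z]$ be the parametrization by arc length, and put $x(t,u)=\varphi_t(\gamma(u))$ wherever this is defined. The vector $\partial_tx=g(x)=d\varphi_t(g(\gamma))$ never vanishes. So we can write $\partial_ux=\eta\,g(x)+\nu$, with $\eta$ a smooth function and $\nu\perp g(x)$. By \eqref{flow},
$$
|g(x)|\,|\nu|=|\partial_tx\wedge\partial_ux|\le KF\qquad(t\ge0).
$$
Both $g(x)$ and $\partial_ux$ solve $\partial_tv=Av$, where $A=dg(x)$. Differentiating $\eta=\langle g,\partial_ux\rangle/|g|^2$, we find $\partial_t\eta=\langle(A+A^{\mathsf T})g,\nu\rangle/|g|^2$. Hence $|\eta(0,u)|\le1/c$, and
\begin{equation}\label{bounds}
|\nu|\le\frac{KF}{c},\qquad|\partial_t\eta|\le\frac{2DKF}{c^2}\qquad\text{if } t\ge0 \text{ and } x(t,u)\in E .
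\end{equation}

Consider the equation $dt/du=-\eta(t,u)$ in the region $t\ge0$, $0\le u\le l$. Along a solution, the point $x$ moves with velocity $\nu$. Since $KFl/c<\rho$, if this point starts in $E_0$ then it travels a distance less than $\rho$, and so remains in $E$.

Let $T(u)$ be the solution with $T(0)=T_0$, and suppose that it is defined and positive on $[0,u_1)$, where $u_1\le l$. Take $u<u_1$ and $0\le t\le T(u)$. The solution through $(t,u)$, followed in the direction of decreasing $u$, cannot cross the graph of $T$. So it reaches either $\{t=0\}$ or $\{u=0,\ t\le T_0\}$, where $x\in E_0$. Therefore $x(t,u)\in E$. Now \eqref{bounds} gives $|T'|\le1/c+2DKFT/c^2$. Consequently $T\le T_1$, and $T$ has a limit $T_*$ at $u_1$.

The arcs $x([0,T(u)],u)$ lie in the compact set $E$. So the orbit of $\gamma(u_1)$ is defined on $[0,T_*]$, stays in $E$, and ends within distance $\rho$ of $\varphi_{T_0}(y)$. In particular $T_*>0$. Thus the solution $T$ extends to $u_1$, and beyond it if $u_1<l$. It is therefore defined on $[0,l]$, and $T(l)$ is the required time.
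\end{proof}

\begin{thm}\label{stability}
Let $f$ be a locally Lipschitz, area-nonexpanding vector field on $\R^n$ such that $\det(-A)>0$ for all $x\in\R^n$ and $A\in\partial f(x)$. Then $f$ is injective. If $f$ has a locally asymptotically stable zero, then this zero is globally asymptotically stable.
\end{thm}

\begin{proof}
Let $A\in\partial f(x)$ have eigenvalues $\lambda_1,\dots,\lambda_n$. By \eqref{frozen}, $\operatorname{Re}(\lambda_i+\lambda_j)\le0$ for $i\ne j$. So at most one eigenvalue, counted with multiplicity, has positive real part. If there were one, it would be real, and this would force $\det(-A)\le0$. Hence $A$ has no eigenvalue in $S_{\pi/2}$. Theorem \ref{spectral} with $k=2$ shows that $f$ is injective.

Suppose now that the origin is a locally asymptotically stable zero. Its basin of attraction $W$ is open, and contains $\cB(0,5\rho)$ for some $\rho>0$. Since $f$ is injective and $f(B(0,\rho))$ is a neighborhood of $0$, there is $c>0$ with
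$$
|f(x)|\ge2c\qquad\text{for } |x|\ge\rho .
$$

If $W\ne\R^n$, take $z\in\partial W$, so that $z\notin W$. Let $F=1+\sup_{\cB(z,1)}|f|$. Choose $y\in W$ so close to $z$ that $|y-z|\le1$, $KF|y-z|<c\rho$, and $[y,z]$ misses $\cB(0,5\rho)$. Let $T_0$ be the first time at which the orbit of $y$ reaches the sphere of radius $3\rho$. Let $Q$ be the closed $2\rho$-neighborhood of the union of this orbit arc with $[y,z]$. It is a compact subset of $\{|x|\ge\rho\}$.

By convexity of $\mu$, the mollifications $f_j$ satisfy \eqref{flow}. For large $j$ we have $|f_j|\ge c$ on $Q$, $|f_j|\le F$ on $[y,z]$, and $\|df_j\|\le D$ on $Q$ with $D$ independent of $j$. Also, on $[0,T_0]$, the $f_j$-orbit of $y$ stays at distance less than $\rho$ from its $f$-orbit. So Lemma \ref{shadow} applies to $g=f_j$, with $E\subset Q$. It shows that the $f_j$-orbit of $z$ enters $\cB(0,5\rho)$, without leaving $Q$, at a time bounded independently of $j$. By the Arzel\`a--Ascoli theorem and uniqueness of solutions, the same holds for the $f$-orbit of $z$. Then $z\in W$, a contradiction.
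\end{proof}

A $C^1$ Hurwitz field satisfies $\det(-df)>0$, and any zero of it is locally asymptotically stable. We conclude:

\begin{cor}\label{MYcor}
Let $f$ be a $C^1$ vector field on $\R^n$ which is Hurwitz and area-nonexpanding. Then $f$ is injective, and its zero, if there is one, is globally asymptotically stable.
\end{cor}

\begin{rem}
Every planar Hurwitz field is area-nonexpanding, so the case $n=2$ is the theorem of \cite{Fe,Gl,Gu}. In the stability statement, area cannot be replaced by three-dimensional volume. Indeed, the Hurwitz field on $\R^3$ constructed in \cite{CEGHM} vanishes at the origin, has divergence $-3$, and has an unbounded forward orbit.
\end{rem}

\end{document}
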